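# Agnostic Nyström Learning without the Compatibility Condition: Sharp Rates for Matérn Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal rates for kernel ridge regression (KRR) and its Nyström approximation are known when the regularity $r$, the capacity $\gamma$ and the compatibility exponent $\alpha$ satisfy $2r+\gamma>\alpha$. A Matérn kernel with Gaussian inputs already has $\alpha=1$, so this condition excludes a large part of the agnostic setting. We determine the rates of the unmodified estimators in the whole excluded range, for every Matérn kernel and a class of input densities that contains the Gaussians. In dimension $d\ge2$, KRR and leverage score Nyström approximation are minimax optimal for every $r>0$ in this range, with no clipping and no logarithmic loss. In dimension one, with light-tailed inputs, there is a new threshold. The estimators are optimal when $4r+3\gamma>1$. When $4r+3\gamma<1$, they are polynomially suboptimal for every regularization parameter, and we find their exact exponent. Finally, deleting the centers that lie in sparsely sampled regions restores the minimax rate. Thus the choice of centers can extend optimality beyond the range of full KRR, although leverage score sampling does not.

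## 1. Introduction

A kernel is chosen before the regression function $f_\rho$ is known, and $f_\rho$ is often too rough to belong to its reproducing kernel Hilbert space (RKHS). This is the agnostic setting. Under regularity and capacity conditions with exponents $r$ and $\gamma$, the benchmark for the excess risk is $n^{-2r/(2r+\gamma)}$ (Caponnetto & De Vito, 2007). Nyström approximation aims to keep this rate with a small set of centers.

Li, Liu & Wang (2023) asked whether this is possible for every $r>0$. Their main theorem assumes $2r+\gamma\ge\alpha$, where $\alpha$ describes the growth of the maximal effective dimension $\mathcal N_\infty(\lambda)$. Their Corollary 3.15 states that leverage score sampling removes the restriction. Its proof replaces $\mathcal N_\infty(\lambda)$ by the average effective dimension. However, $\mathcal N_\infty(\lambda)$ depends only on the kernel and the input distribution, so sampling the centers cannot change it. We show below that the corollary is false as stated.

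The restriction matters in ordinary examples. For a Matérn kernel of order $\nu$ with Gaussian inputs, the known theory gives optimal rates only for Sobolev smoothness above $\nu$. For rougher targets, the regularization that suits the bulk of the data makes the estimator interpolate noise in the tails. The empirical and expected covariance operators are then no longer comparable. *We ask two questions: 1) Are KRR and its Nyström approximation still optimal in this situation? 2) When KRR is not, can the choice of centers alone make the Nyström estimator optimal?*

### 1.1. Related Work

**1) Nyström approximation.** Statistical guarantees for the method of Williams & Seeger (2001) were given by Bach (2013), Alaoui & Mahoney (2015) and Rudi et al. (2015). Lin & Cevher (2018) obtained optimal agnostic rates for $2r+\gamma>1$. Wang & Wang (2026) reach $2r+\gamma>\alpha$ for general spectral algorithms with random projections. None of these rates is optimal when $\alpha=1$ and $2r+\gamma<1$.

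**2) Agnostic kernel learning.** The same restriction appears without subsampling (Pillaud-Vivien et al., 2018; Fischer & Steinwart, 2020; Zhang et al., 2024). For Matérn kernels it disappears on bounded domains when the density is bounded above and below (Zhang et al., 2024). Wang & Jing (2022) treat space-filling designs. Another approach modifies the predictions, by clipping or by shrinking them at points of high leverage (Steinwart et al., 2009; Forster & Warmuth, 2002). Vaškevičius & Zhivotovskiy (2023) construct finite-dimensional distributions on which such nonlinear predictors outperform least squares. We study the kernel expansion that the standard algorithms return.

**3) Localization and interpolation of noise.** Our weighted estimates follow the ideas of Agmon (1982) and Nitsche & Schatz (1974). Hangelbroek et al. (2010) localize kernel interpolation on quasi-uniform points. Rakhlin & Zhai (2019) derive lower bounds for kernel interpolation from bump functions and interpolation inequalities. Joshi et al. (2024) show that close pairs of inputs cause large squared error for interpolating univariate ReLU networks. Our lower bound uses this mechanism for a regularized estimator.

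### 1.2. Contributions

**1) Statistical results.** We prove optimality throughout $2r+\gamma\le1$ when $d\ge2$ (Theorem 3.6). For $d=1$ and light tails, we determine the exponent of the optimally tuned estimator for every such $r$ (Theorem 3.7).

**2) Computational results.** These theorems hold simultaneously for all center sets that satisfy the usual spectral approximation guarantee, so $O(n^{\gamma/(2r+\gamma)}\log n)$ centers suffice. A counting rule that only deletes centers gives the minimax rate where full KRR cannot (Theorem 3.10).

**3) Proof techniques.** We replace the global comparison of covariance operators by an energy estimate on each level set of the density. The estimate remains valid where the estimator interpolates.

## 2. Backgrounds

We observe $n$ independent pairs $(x_i,y_i)$ from a distribution $\rho$ on $\mathbb R^d\times\mathbb R$, with marginal $\rho_X$ and regression function $f_\rho$. The excess risk for the squared loss is $\|f-f_\rho\|_\rho^2$, where $\|\cdot\|_\rho$ is the norm of $L^2_{\rho_X}$.

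### 2.1. Matérn Kernels

Fix any real $\nu>0$ and put
$$s=\nu+\frac d2,\qquad \gamma=\frac d{2s}.$$
Let $\mathcal H=H^s(\mathbb R^d)$, with $\|f\|_K=\|(1-\Delta)^{s/2}f\|_{L^2}$. Its reproducing kernel $K$ is a multiple of the Matérn kernel of order $\nu$. The case $\nu=1/2$ is the Laplace kernel. Other length scales reduce to this one by a linear change of variables, which preserves our assumptions.

### 2.2. KRR and KRR-Nyström

For a set $Z\subseteq\{x_1,\dots,x_n\}$ of $M$ centers, let $\mathcal H_Z=\operatorname{span}\{K_x:x\in Z\}$ and
$$\widehat f_{Z,\lambda}=\operatorname*{arg\,min}_{f\in\mathcal H_Z}\Big\{\frac1n\sum_{i=1}^n(f(x_i)-y_i)^2+\lambda\|f\|_K^2\Big\}.\tag{1}$$
Taking all inputs as centers gives KRR. Solving (1) costs $O(nM^2)$ time.

### 2.3. Sampling Strategies

Let $\mathbf K_{nn},\mathbf K_{nM},\mathbf K_{MM}$ be the kernel matrices of the inputs and centers. The leverage scores are the diagonal entries of $\mathbf H=\mathbf K_{nn}(\mathbf K_{nn}+n\lambda\mathbf I)^{-1}$.

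**Definition 2.1** (Admissible centers). The set $Z$ is *$\lambda$-admissible* if
$$\mathbf K_{nn}-\mathbf K_{nM}\mathbf K_{MM}^\dagger\mathbf K_{nM}^\top\preceq n\lambda\mathbf I .$$
The orthogonal complement of $\mathcal H_Z$ consists of the functions that vanish on $Z$. Admissibility is therefore equivalent to
$$\sum_{i=1}^n v(x_i)^2\le n\lambda\|v\|_K^2\quad\text{for all }v\in\mathcal H\text{ vanishing on }Z.\tag{2}$$

The full sample is always admissible. With probability $1-\delta$, sampling by exact or constant-factor approximate leverage scores gives an admissible set of size $O(\operatorname{Tr}\mathbf H\cdot\log(n/\delta))$ (Musco & Musco, 2017, Theorem 3).

## 3. Main Results

Let $L$ be the integral operator of $K$ on $L^2_{\rho_X}$. Define
$$\mathcal N_x(\lambda)=\sup_{0\ne f\in\mathcal H}\frac{f(x)^2}{\|f\|_\rho^2+\lambda\|f\|_K^2},\qquad \mathcal N(\lambda)=\mathbb E\,\mathcal N_x(\lambda),\qquad \mathcal N_\infty(\lambda)=\sup_{x\in\operatorname{supp}\rho_X}\mathcal N_x(\lambda).$$
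Then $\mathcal N(\lambda)=\operatorname{Tr}L(L+\lambda)^{-1}$. The compatibility condition reads $\mathcal N_\infty(\lambda)=O(\lambda^{-\alpha})$.

**Assumption 3.1** (Regularity). $f_\rho=L^rg$ for some $r>0$ and $\|g\|_\rho\le R$.

**Assumption 3.2** (Outputs). $|f_\rho|\le B$, and $\sup_x\mathbb E[\,|y-f_\rho(x)|^q\mid x]<\infty$ for every $q\ge1$.

Bounded outputs and Gaussian noise both qualify. For the lower bounds, we call the outputs *noisy* if, for some $c_0>0$, we have $\mathbb P(|y-a|\ge c_0\mid x)\ge c_0$ for all $x$ and $a$.

**Assumption 3.3** (Inputs). $\rho_X$ has a density $p$ such that $p^a$ is Lipschitz on $\mathbb R^d$ for every $a\in(0,1]$, and $\int p^\theta<\infty$ for some $\theta\in(0,\gamma)$. We call $p$ *light-tailed* if the integral is finite for every $\theta>0$.

Light-tailed examples include nondegenerate Gaussians, their finite mixtures, and the Laplace, logistic and log-normal laws. They also include every compactly supported distribution perturbed by Gaussian noise, and the density proportional to $\exp(-1/(1-|x|^2))$ on the unit ball. Student distributions with more than $2\nu$ degrees of freedom satisfy the assumption without being light-tailed.

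**Proposition 3.4.** *Under Assumption 3.3, as $\lambda\to0$,*
$$\mathcal N(\lambda)=O(\lambda^{-\gamma}),\qquad \mathcal N_\infty(\lambda)=\lambda^{-1+o(1)}.$$
*For $r\le1/2$ and $\beta=2rs$, every $f_\rho\in H^\beta(\mathbb R^d)$ satisfies Assumption 3.1 with $R\le C\|f_\rho\|_{H^\beta}$.*

Thus the capacity exponent is $\gamma$, and compatibility fails for every $\alpha<1$. The last assertion shows that no estimator can improve on
$$n^{-\frac{2r}{2r+\gamma}}=n^{-\frac{2\beta}{2\beta+d}}$$
uniformly over our class. Indeed, the classical lower bound (Tsybakov, 2009, Chapter 2) uses sums of disjoint bumps of width $h$ and height of order $h^\beta$. These are bounded in $L^\infty$ and in $H^\beta$, and can be placed in a cube where $p$ is bounded below.

### 3.1. Existing Results

**Remark 3.5** (The hard range). For $2r+\gamma>1$ and $r\le1$, optimality of KRR-Nyström is known (Rudi et al., 2015; Lin & Cevher, 2018). We treat the remaining range
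$$r>0,\qquad 2r+\gamma\le1,\tag{3}$$
which corresponds to $0<\beta\le\nu$. Since $\alpha=1$, the bound of Fischer & Steinwart (2020) for KRR in this range is $n^{-2r}$, up to logarithms.

### 3.2. Sharp Results in the Hard Range

Below, "with high probability" means with probability at least $1-n^{-c}$ for some $c>0$ and all large $n$. Constants may depend on $p,\nu,r,R,B$ and the noise parameters, but not on $n$ or $Z$.

**Theorem 3.6** (Dimension at least two). *Let $d\ge2$. Under Assumptions 3.1–3.3 and (3), take $\lambda=n^{-1/(2r+\gamma)}$. With high probability, every $\lambda$-admissible $Z$ satisfies*
$$\|\widehat f_{Z,\lambda}-f_\rho\|_\rho^2\le C\,n^{-\frac{2r}{2r+\gamma}}.\tag{4}$$
*In particular, (4) holds for KRR, and for leverage score sampling with $M=O(n^{\gamma/(2r+\gamma)}\log n)$.*

**Theorem 3.7** (Dimension one). *Let $d=1$ and let $p$ be light-tailed. Under Assumptions 3.1–3.3 and (3), put*
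$$\kappa=\frac{r(1+3\gamma)}{r(1+\gamma)+\gamma},\qquad \lambda_\star=n^{-\kappa/(2r)},$$
*and fix any $\eta>0$.*

1. *If $4r+3\gamma>1$, the conclusion of Theorem 3.6 holds.*
2. *If $4r+3\gamma\le1$, then with high probability every $\lambda_\star$-admissible $Z$ satisfies $\|\widehat f_{Z,\lambda_\star}-f_\rho\|_\rho^2\le n^{-\kappa+\eta}$.*
3. *If $4r+3\gamma\le1$, there is a compactly supported target $f_\rho$ that satisfies the assumptions, does not depend on $n$ or $\eta$, and has the following property. For noisy outputs, with high probability,*
$$\inf_{\lambda>0}\ \inf_{Z\ \lambda\text{-admissible}}\|\widehat f_{Z,\lambda}-f_\rho\|_\rho^2\ge n^{-\kappa-\eta}.$$

We have $\kappa<2r/(2r+\gamma)$ exactly when $4r+3\gamma<1$, that is, when $\nu>2\beta+1$. The infimum in part 3 is taken after the data are drawn, so it covers cross-validation and oracle tuning. The cause of the loss is the following additional error term.

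**Proposition 3.8** (Error in the tails). *Let $d=1$ and $\nu>1$. Suppose Assumptions 3.2 and 3.3 hold, with light tails and noisy outputs. For every $\eta>0$, with high probability, all $\lambda\le n^{-1-\eta}$ and all $\lambda$-admissible $Z$ satisfy*
$$\|\widehat f_{Z,\lambda}-f_\rho\|_\rho^2\ge n^{-1-\eta}\min\big\{n^2,\ (n\lambda)^{-1/(\nu+1)}\big\}.$$

**Remark 3.9.** Take $p\propto\exp(-1/(1-x^2))$ on $[-1,1]$, the target of Theorem 3.7(3), and labels in $\{-1,1\}$. All hypotheses of Corollary 3.15 of Li et al. (2023) hold, including compactness and bounded outputs. Its conclusion fails when $4r+3\gamma<1$. With their choice $\lambda=n^{-1/(2r+\gamma)}$, Proposition 3.8 shows that the risk even diverges when $\beta<(\nu-1)/(2\nu+4)$.

Their proposal that data-dependent centers can give optimality for the whole range can nevertheless be realized here, by a different rule.

**Theorem 3.10** (Pruned centers). *Let $d\ge1$ and let $p$ be light-tailed. Under Assumptions 3.1–3.3 and (3), put $\lambda=n^{-1/(2r+\gamma)}$ and $\vartheta=\lambda^{2r(1+\gamma)}$. Partition $\mathbb R^d$ into a grid of cubes of volume $\log^2n/(n\vartheta)$. From any $\lambda$-admissible set $Z_0$, delete each center whose cube contains fewer than $\log^2n$ inputs. With high probability, the remaining set $Z$ satisfies (4).*

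The estimator is still (1) and uses all $n$ observations. The rule needs no knowledge of $p$.

## 4. Comparison and Discussion

*Table 1. Exponents of the excess risk in the range (3), for light-tailed inputs. Larger is better.*

| Estimator | Condition | Exponent | Source |
|---|---|---|---|
| KRR | any $d$ | at least $2r$ | Fischer & Steinwart (2020) |
| KRR, leverage Nyström | $d\ge2$ | $\frac{2r}{2r+\gamma}$ (minimax) | Theorem 3.6 |
| KRR, leverage Nyström | $d=1,\ 4r+3\gamma\ge1$ | $\frac{2r}{2r+\gamma}$ (minimax) | Theorem 3.7 |
| KRR, leverage Nyström | $d=1,\ 4r+3\gamma<1$ | exactly $\frac{r(1+3\gamma)}{r(1+\gamma)+\gamma}$ | Theorem 3.7 |
| Pruned Nyström | any $d$ | $\frac{2r}{2r+\gamma}$ (minimax) | Theorem 3.10 |

- **An example.** Take the Matérn-5/2 kernel, standard normal inputs on the line and $\beta=1/4$. The earlier guarantee has exponent $1/12$. Optimally tuned KRR has worst-case exponent $9/31$, and pruned Nyström has the minimax exponent $1/3$.
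- **Why the dimension matters.** Suppose a smooth interpolant meets two different labels at $\delta$ times the typical spacing. Its squared overshoot is then of order $\delta^{-2}$, and such a pair has probability of order $\delta^d$. The integral $\int_0^1\delta^{d-3}\,d\delta$ diverges at a power rate only for $d=1$. Lemma A.2(c) makes this intuition precise for clusters of any size.
- **Why leverage scores do not help.** Admissible centers reproduce the interpolation of KRR in the tails, and with it the overshoot. Pruning deliberately approximates the kernel matrix less well there.
- **Scope.** We do not treat densities with jumps or zeros of finite order, or heavy tails in dimension one. When $4r+3\gamma\le1$, the rate in Theorem 3.7 is determined up to factors $n^{o(1)}$.

## 5. Conclusion

For Matérn kernels with Gaussian and similar inputs, the compatibility condition does not mark the limit of optimality. There is no such limit in dimension two or more. In dimension one the limit is $4r+3\gamma=1$, and a suitable choice of Nyström centers removes it.

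## A. Proofs

Write
$$\mu=n\lambda,\qquad |f|_n^2=\sum_{i=1}^nf(x_i)^2,\qquad \|f\|_\mu^2=|f|_n^2+\mu\|f\|_K^2.$$
We regard the labels $y$ as a function on the inputs. Integrals are with respect to Lebesgue measure. Let $\chi$ be a fixed smooth function that is supported in the open unit ball and equals one near the origin.

Fix a small $\varepsilon>0$ and put $\Lambda=n^\varepsilon$. We write $a\lessapprox b$ if $a\le\Lambda^cb$ for all large $n$, where **the exponent $c$ depends only on $d$ and $\nu$**. This notation absorbs constants and logarithms. Since $\varepsilon$ is chosen last, the hidden factor can be made smaller than any fixed positive power of $n$. For light-tailed $p$ we take $\theta=\varepsilon$.

A *level* is a number $t\in2^{\mathbb Z}$ with $\Lambda^{2d}/n\le t\le\|p\|_\infty$. There are $O(\log n)$ levels. Put
$$h_t=(nt)^{-1/d}\le\Lambda^{-2},\qquad N_t=nt^{1-\theta},\qquad I_t=\{i:p(x_i)<16t\}.$$

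Assumption 3.3 has two consequences. First,
$$\rho_X\{p<t\}\le Ct^{1-\theta},\qquad \operatorname{vol}\{p\ge t\}\le Ct^{-\theta}.\tag{5}$$
Second, for each $a\in(0,1]$ and all sufficiently small $\tau$,
$$p(x)\ge\tau,\quad |x-x'|\le\tau^a\quad\Longrightarrow\quad \tfrac12<p(x')/p(x)<2.\tag{6}$$
Indeed, $|p(x')^{a/2}-p(x)^{a/2}|\le C\tau^a\le C\tau^{a/2}p(x)^{a/2}$. In particular, $p$ changes by less than a factor of two within distance $\Lambda^{-1/2}$ of any point where $p\ge1/n$.

### A.1. Sampling and Operator Inequalities

**Lemma A.1.** *If $x$ lies in an axis-parallel cube $Q$ of side $\ell\le1$, then for $f\in\mathcal H$,*
$$f(x)^2\le C\Big(\ell^{-d}\int_Qf^2+\ell^{2\nu}\|f\|_K^2\Big).$$
*If $d=1$ and $\nu>1$, then also $f'(x)^2\le C\big(\ell^{-3}\int_Qf^2+\ell^{2\nu-2}\|f\|_K^2\big)$.*

*Proof.* Take $\varphi\in C_c^\infty((0,1/2)^d)$ with integral one and vanishing moments of orders $1,\dots,\lceil s\rceil$. After reflecting coordinates, $x+\ell\operatorname{supp}\varphi\subset Q$. Fourier inversion and Cauchy–Schwarz give
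$$\Big|f(x)-\int f(x+\ell z)\varphi(z)\,dz\Big|^2\le C\|f\|_K^2\int\frac{\min(1,|\ell\xi|^{2s})}{|\xi|^{2s}}\,d\xi= C'\ell^{2\nu}\|f\|_K^2.$$
The square of the integral against $\varphi$ is at most $C\ell^{-d}\int_Qf^2$. For the second claim, apply the display to $f'\in H^{s-1}$ and integrate by parts. □

For a level $t$ and $i\in I_t$, measure the clustering around $x_i$ by
$$a_i=\prod_{j\ne i:\ |x_j-x_i|<h_t}\frac{(2+\sqrt d)\,h_t}{|x_j-x_i|}\ \ge1 .$$

**Lemma A.2.** *With high probability, the following hold at all levels $t$.*

*(a) $\max_i|y_i|\le\Lambda$ and $\min_{i\ne j}|x_i-x_j|\ge n^{-3}$.*

*(b) For all $f\in\mathcal H$, $\ n\int_{p\ge t}f^2p\le2|f|_n^2+\Lambda^{2s}h_t^{2\nu}\|f\|_K^2$.*

*(c) For $i\in I_t$, at most $\Lambda$ inputs lie within distance $2h_t$ of $x_i$. Moreover,*
$$|I_t|\le\sum_{i\in I_t}a_i^{\min(d,2)}\lessapprox N_t .$$

*Proof.* (a) Use the moment bounds, the boundedness of $p$ and a union bound.

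(b) We use the following consequence of Proposition 8 of Rudi et al. (2015). Let $v$ be a random vector in a separable Hilbert space, with trace class $\Sigma=\mathbb E\,v\otimes v$ and empirical version $\widehat\Sigma$ from $n$ copies. Suppose that $0<\tau\le\|\Sigma\|$ and $\langle v,(\Sigma+\tau)^{-1}v\rangle\le F$ almost surely, with $F\ge1$. If $n\ge CF\log(4\operatorname{Tr}\Sigma/(\tau\delta))$, then $\Sigma\preceq2\widehat\Sigma+\tau$ with probability at least $1-2\delta$.

Let $D$ be the union of the grid cubes of side $\ell=\Lambda h_t$ that meet $\{p\ge t/2\}$. By (6), $p\ge t/4$ on $D$. Put $\tau=t\ell^{2s}=\Lambda^{2s}h_t^{2\nu}/n$. Lemma A.1 gives
$$f(x)^2\le Cn\Lambda^{-d}\Big(\int_Df^2p+\tau\|f\|_K^2\Big),\qquad x\in D.$$
Apply the cited result with $v=K_x\mathbf 1_D(x)$, $F=Cn\Lambda^{-d}$ and $\delta=1/n$. The logarithm is $O(\log n)$. Also $\tau\to0$, while $\|\Sigma\|$ is bounded below because $D\supseteq\{p\ge\|p\|_\infty/2\}$.

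(c) Condition on $x_i$ with $p(x_i)<16t$. Then $p\le32t$ within distance $2h_t$, so the number of other inputs there is binomial with bounded mean. A Chernoff bound gives the first claim. For $0<q<d$, independence gives
$$\mathbb E[a_i^q\mid x_i]\le\Big(1+Ct\int_{|z|<h_t}(h_t/|z|)^q\,dz\Big)^n\le\exp(C_q\,nth_t^d)=e^{C_q}.$$
Take $q=\min(d,2)/(1+\varepsilon)$. By (5) and Markov's inequality, $\sum_{I_t}a_i^q\le\Lambda N_t$ at all levels, except with probability $O(\Lambda^{-1}\log n)$. Hence $\sum_{I_t}a_i^{\min(d,2)}\le(\Lambda N_t)^{1+\varepsilon}\lessapprox N_t$. □

We work on this event from now on. To isolate the tails, let $\psi_t$ be the convolution of $\mathbf 1_{\{p\ge4t\}}$ with a nonnegative mollifier of radius $1/\Lambda$. Define
$$\omega_t=n^{-b\psi_t},\qquad b=3\nu+2+1/\gamma.$$
Then $n^{-b}\le\omega_t\le1$. For each fixed multi-index $\sigma$ and large $n$,
$$\omega_t=1\text{ on }\{p<2t\},\qquad \omega_t=n^{-b}\text{ on }\{p\ge8t\},\qquad |\partial^\sigma\omega_t^{\pm1}|\le\Lambda^{2|\sigma|}\omega_t^{\pm1}.\tag{7}$$
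By the Leibniz rule and interpolation, a function whose derivatives of orders $0,\dots,\lceil s\rceil$ are $\lessapprox1$ multiplies $H^a$, $0\le a\le s$, with norm $\lessapprox1$. This applies to $\omega_t$.

**Lemma A.3** (Moving the weight). *There is $c_1=c_1(d,\nu)$ such that, with*
$$[f]_t=\|\omega_tf\|_K+\Lambda^{c_1}\|f\|_{L^2(\{p\ge t\})},$$
*all $f,g\in\mathcal H$ satisfy*
$$|\langle f,\omega_t^2g\rangle_K-\langle\omega_tf,\omega_tg\rangle_K|\le\Lambda^{-1}[f]_t[g]_t .$$

*Proof.* By density, assume $f,g\in C_c^\infty$. Put $\omega=\omega_t$, $F=\omega f$, $G=\omega g$, $D=\{p\ge t\}$ and $A=(1-\Delta)^s$. We must bound $(\omega A\omega^{-1}F-AF,G)_{L^2}$.

The operator $A$ is convolution with a distribution $k$. Derivatives of its symbol of integer order $j>d+2s$ are integrable, so $|k(z)|\le C_j|z|^{-j}$ away from the origin. Split $A=A_0+A_1$, with kernels $k\chi(\Lambda\cdot)$ and $k_1=k(1-\chi(\Lambda\cdot))$. Then $A_0$ enlarges supports by at most $1/\Lambda$, and $\|k_1\|_{L^1}\lessapprox1$.

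*The far part.* The contribution of $A_1$ is
$$\iint k_1(x-x')(\omega(x)-\omega(x'))f(x')G(x)\,dx'dx .$$
The integrand vanishes when both points lie outside $D$. Treat separately the case $x'\in D$ and the case $x'\notin D$, $x\in D$, in which $f(x')=F(x')$. Young's inequality bounds the integral by
$$\|k_1\|_{L^1}\big(\|f\|_{L^2(D)}\|G\|_{L^2}+\|F\|_{L^2}\|g\|_{L^2(D)}\big)\lessapprox\Lambda^{-c_1}[f]_t[g]_t .$$

*The near part.* Take a smooth partition of unity $(\chi_j)$ made of translates centered at the points $z_j$ of a grid of mesh $1/\Lambda$. Take cutoffs $\tilde\chi_j$ on the same scale, equal to one within distance $2/\Lambda$ of $\operatorname{supp}\chi_j$. Put
$$b_j=\tilde\chi_j\,\omega/\omega(z_j),\qquad F_j=\chi_j\,\omega(z_j)\,\omega^{-1}F .$$
The contribution of $A_0$ is $\sum_j([b_j,A_0]F_j,\tilde\chi_jG)_{L^2}$. A term vanishes if $\omega=1$ on $\operatorname{supp}\tilde\chi_j$. For the remaining indices, $\operatorname{supp}\tilde\chi_j\subset D$ by (6) and (7). We sum only over these.

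With $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$, the mean value theorem and Peetre's inequality give
$$|\langle\xi\rangle^{2s}-\langle\xi'\rangle^{2s}|\le C\langle\xi-\xi'\rangle^{s+1/2}\langle\xi\rangle^{s-1/2}\langle\xi'\rangle^{s-1/2}.$$
By (7), $\int\langle\xi\rangle^{s+1/2}|\widehat b_j|\lessapprox1$. Hence $[b_j,A]$ maps $H^{s-1/2}$ to its dual with norm $\lessapprox1$. So does $[b_j,A_0]$, since $\|k_1\|_{L^1}\lessapprox1$ and $s>1/2$. Again by (7), $\|F_j\|_{H^{s-1/2}}\lessapprox\|\tilde\chi_jF\|_{H^{s-1/2}}$. The near part is therefore
$$\lessapprox\sum_j\|\tilde\chi_jF\|_{H^{s-1/2}}\|\tilde\chi_jG\|_{H^{s-1/2}}.$$
Bounded overlap, the Leibniz rule and interpolation give $\sum_j\|\tilde\chi_jF\|_K^2\lessapprox\|F\|_K^2$. Using $\langle\xi\rangle^{2s-1}\le\delta\langle\xi\rangle^{2s}+\delta^{1-2s}$ with $\delta=\Lambda^{-c_1/s}$, we obtain
$$\sum_j\|\tilde\chi_jF\|^2_{H^{s-1/2}}\lessapprox\delta\big(\|F\|_K^2+\delta^{-2s}\|f\|_{L^2(D)}^2\big)\le\Lambda^{-c_1/s}[f]_t^2 .$$
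The same holds for $G$. None of the hidden exponents depends on $c_1$, so a large $c_1$ proves the lemma. □

### A.2. Localized Error Decomposition

In this section, $\mu\in(0,1]$ and the admissible set $Z$ are arbitrary, and all bounds are uniform in both. Put
$$u=\widehat f_{Z,\lambda},\qquad e_i=u(x_i)-y_i,\qquad z=u+\mu^{-1}\sum_ie_iK_{x_i}.$$
The normal equations of (1) say that $z\perp\mathcal H_Z$, so $z$ vanishes on $Z$. (For KRR, $z=0$.) By definition,
$$\langle z-u,v\rangle_K=\mu^{-1}\sum_ie_iv(x_i)\qquad\text{for all }v\in\mathcal H.\tag{8}$$
Define
$$E_t=\mu^{-1}|\omega_te|_n^2+\|\omega_tu\|_K^2+\|\omega_tz\|_K^2,\qquad U_t=\int_{p\ge t}(u^2+z^2),$$
$$S_t=\sum_{i\in I_t}\min\{a_i^2,\ h_t^{2\nu}/\mu\},\qquad T_t=N_t+S_t .$$

**Lemma A.4** (Energy in the tails). *At every level, $E_t\lessapprox T_t/(\mu+h_t^{2\nu})+U_t$.*

*Proof.* We drop the index $t$ from $h$, $\omega$ and $[\cdot]$.

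*Step 1: a comparison function.* For $i\in I_t$, let
$$\phi_i(x)=\chi\Big(\frac{x-x_i}h\Big)\prod_{j\ne i:\ |x_j-x_i|<h}\Big(1-\frac{(x-x_i)\cdot(x_j-x_i)}{|x_j-x_i|^2}\Big).$$
Then $\phi_i(x_j)=\delta_{ij}$ for all $j$. In the variable $(x-x_i)/h$, use the submultiplicative norm $\sum_{|\sigma|\le\lceil s\rceil}\|\partial^\sigma\cdot\|_\infty/\sigma!$ on the unit ball. The $j$th factor has norm at most $(2+\sqrt d)h/|x_j-x_i|$. Hence $|\partial^\sigma\phi_i|\le Ca_ih^{-|\sigma|}$ for $|\sigma|\le\lceil s\rceil$.

Let $G=\{i\in I_t:a_i^2\le h^{2\nu}/\mu\}$, and put $w=w_1+w_2$ with
$$w_1=\sum_{i\in G}y_i\phi_i,\qquad w_2=\sum_{i\notin I_t}y_i\,\chi(n^3(\cdot-x_i)).$$
Then $w(x_i)=0$ for $i\in I_t\setminus G$, and $w(x_i)=y_i$ for all other $i$.

At most $\Lambda$ of the supports of the $\phi_i$ meet at any point. Interpolating between $L^2$ and $H^{\lceil s\rceil}$ gives
$$[w_1]^2\lessapprox\|w_1\|_K^2\lessapprox h^{-2\nu}\sum_{i\in G}a_i^2.$$
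On the support of $w_2$ we have $\omega=n^{-b}$. Also $\|w_2\|_K\le C\Lambda n^{1+3\nu}$ and $\|w_2\|_{L^2}\le C\Lambda n^{1-3d/2}$. So $[w_2]\lessapprox1$. With $Y=\mu^{-1/2}|\omega(w-y)|_n$, we conclude that
$$[w]^2+Y^2\lessapprox h^{-2\nu}S_t+1\lessapprox T_t/(\mu+h^{2\nu}).\tag{9}$$
The last step uses $\mu h^{-2\nu}S_t\le|I_t|\lessapprox N_t$ and $\mu,h\le1$.

*Step 2: two test functions.* Put $X=\mu^{-1/2}|\omega e|_n$ and $\Gamma=\Lambda^{-1}([u]+[z]+[w])^2$. The functions $\omega z$ and $\omega^2z$ vanish on $Z$. By (2) and Lemma A.3,
$$|\omega z|_n\le\sqrt\mu\,\|\omega z\|_K,\qquad \langle u,\omega^2z\rangle_K=0,\qquad |\langle\omega u,\omega z\rangle_K|\le\Gamma .$$
Taking $v=\omega^2z$ in (8) gives $\|\omega z\|_K^2\le X\|\omega z\|_K+\Gamma$, and thus $\|\omega z\|_K^2\le X^2+2\Gamma$. Taking $v=\omega^2(u-w)$ gives
$$X^2-XY\le\langle\omega z-\omega u,\ \omega u-\omega w\rangle_K+\Gamma\le-\|\omega u\|_K^2+(\|\omega z\|_K+\|\omega u\|_K)[w]+2\Gamma .$$
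Together these imply $E_t\le C(Y^2+[w]^2+\Gamma)$. Finally, $\Gamma\le C\Lambda^{-1}(E_t+\Lambda^{2c_1}U_t+[w]^2)$. Absorb the term in $E_t$ and apply (9). □

**Lemma A.5** (Summation over levels). *There is a level $t_*$ with $nt_*\lessapprox1$ such that, for all levels $t\ge t_*$,*
$$U_t\lessapprox\max_{\tau\ge t}\frac{T_\tau}{n\tau},\qquad n\int_{p<t}u^2p\lessapprox\max_{t_*\le\tau\le t}T_\tau+U_{t_*},$$
*where $\tau$ ranges over levels.*

*Proof.* Apply Lemma A.2(b) at level $\tau$ to $\omega_\tau u$ and $\omega_\tau z$. We have $|\omega_\tau y|_n^2\lessapprox N_\tau$, and so $|\omega_\tau u|_n^2+|\omega_\tau z|_n^2\lessapprox N_\tau+\mu E_\tau$. Therefore
$$n\int_{\tau\le p<2\tau}(u^2+z^2)p\lessapprox N_\tau+(\mu+h_\tau^{2\nu})E_\tau\lessapprox T_\tau+U_\tau.\tag{10}$$
Let $\Lambda^{c_2}$ be the total factor hidden in (10). Divide by $n\tau$, use $U_\tau\le U_t$, and sum over $\tau\ge t$:
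$$U_t\le\Lambda^{c_2}\sum_{\tau\ge t}\frac{T_\tau}{n\tau}+\frac{2\Lambda^{c_2}}{nt}U_t .$$
Let $t_*$ be the smallest level with $nt_*\ge4\Lambda^{c_2}$. The first claim follows. For the second, sum (10) over $t_*\le\tau<t$ and add
$$n\int_{p<t_*}u^2p\le nt_*\|\omega_{t_*}u\|_{L^2}^2\lessapprox E_{t_*}\lessapprox T_{t_*}+U_{t_*},$$
which uses $h_{t_*}^{-2\nu}\lessapprox1$. □

The dimension enters through $T_t$. By Lemma A.2(c),
$$T_t\lessapprox N_t\qquad\text{if }d\ge2\text{ or }h_t^{2\nu}\le\mu.\tag{11}$$
Now let $d=1$ with light tails, and put $N=nt$ and $m=\mu^{-1/(2\nu+2)}$. We have $N_t\lessapprox N$. Also $S_t$ is at most both $(\sum a_i)^2$ and $h_t^\nu\mu^{-1/2}\sum a_i$. Consequently,
$$T_t\lessapprox N+\min\{N^2,\ N^{1-\nu}m^{1+\nu}\},\qquad U_{t_*}\lessapprox\min\{n,m\}.\tag{12}$$
The second bound follows from Lemma A.5, because the first gives $T_t/N\lessapprox\min\{N,m\}$.

### A.3. Estimates for Error Terms

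Assume (3) and fix a deterministic $\lambda\in[n^{-1/(2r+\gamma)},n^{-1}]$. Then $\mu\le1$ and $\lambda^{-\gamma}/n\le\lambda^{2r}$. Choose $c_3=c_3(d,\nu)\ge\max\{2c_1,sd/\nu\}$ with $\Lambda^{c_3}\ge nt_*$. Let $t_0$ be the smallest level with
$$nt_0\ge\Lambda^{c_3}\mu^{-d/(2\nu)}.$$
Since $d/(2\nu)=\gamma/(1-\gamma)$, this level exists for small $\varepsilon$ and satisfies
$$t_0\ge t_*,\qquad \Lambda^{2s}h_{t_0}^{2\nu}\le\mu,\qquad \lambda\Lambda^{2c_1}\le t_0,\qquad t_0\lessapprox\lambda^{2r/(1-\gamma)}.\tag{13}$$
We split the risk into the tail $\{p<t_0\}$ and the bulk $\{p\ge t_0\}$. Because $\theta<\gamma$, **every quantity that is $\lessapprox t_0^{1-\theta}$ is $o(\lambda^{2r})$** once $\varepsilon$ is small.

#### A.3.1. Estimate for the tail

**Lemma A.6.** *For every $\lambda$-admissible $Z$,*
$$\int_{p<t_0}(\widehat f_{Z,\lambda}-f_\rho)^2p\lessapprox\begin{cases}t_0^{1-\theta},&d\ge2,\\ t_0+n^{-1}\mu^{-1/(\nu+1)},&d=1,\ p\text{ light-tailed}.\end{cases}$$

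*Proof.* The contribution of $f_\rho$ is bounded by (5). For the estimator, use Lemma A.5.

If $d\ge2$, (11) gives $T_\tau\lessapprox N_{t_0}$ for $\tau\le t_0$, and $U_{t_*}\lessapprox t_*^{-\theta}\le N_{t_0}$.

If $d=1$ and $\nu\ge1$, the minimum in the first bound of (12) is at most $m^2=\mu^{-1/(\nu+1)}$. If $\nu<1$, it is at most $N^{1-\nu}\mu^{-1/2}\le N+\mu^{-1/(2\nu)}\le2nt_0$. In both cases $U_{t_*}\lessapprox m\le m^2$. □

#### A.3.2. Estimate for the bulk

**Lemma A.7.** *With high probability, $\operatorname{Tr}\mathbf H\le C\lambda^{-\gamma}$ and the following hold.*

*(a) Every $\lambda$-admissible $Z$ satisfies $\int_{p\ge t_0}(\widehat f_{Z,\lambda}-f_\rho)^2p\le C\lambda^{2r}$.*

*(b) For every $\lambda'\ge\lambda$ and every $\lambda'$-admissible $Z$, $\|\widehat f_{Z,\lambda'}\|_K^2\le C\lambda^{2r-1}$.*

*Proof.* *Step 1: an intermediate function.* Let $f_\lambda$ minimize $\|f-f_\rho\|_\rho^2+\lambda\|f\|_K^2$ over $\mathcal H$. The minimum equals $\lambda\langle(L+\lambda)^{-1}f_\rho,f_\rho\rangle_\rho\le R^2\lambda^{2r}$. Put $t=t_0$, $\omega=\omega_t$ and $\tilde f=(1-\omega)f_\lambda$. Testing the normal equation of $f_\lambda$ against $\omega^2f_\lambda$ gives
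$$\lambda\langle f_\lambda,\omega^2f_\lambda\rangle_K+\tfrac12\|\omega f_\lambda\|_\rho^2\le\tfrac12\|\omega f_\rho\|_\rho^2\le Ct^{1-\theta}.$$
By Lemma A.3, (13) and (5),
$$\lambda\|\omega f_\lambda\|_K^2+\|\omega f_\lambda\|_\rho^2\le Ct^{1-\theta}+Ct\int_{p\ge t}f_\lambda^2\le C\big(t^{1-\theta}+\|f_\lambda-f_\rho\|_\rho^2\big).$$
Hence
$$\|\tilde f-f_\rho\|_\rho^2+\lambda\|\tilde f\|_K^2\le C\lambda^{2r}.\tag{14}$$

*Step 2: concentration.* The function $\tilde f$ vanishes on $\{p<2t\}$. Elsewhere, Lemma A.1 with $\ell=\Lambda h_t$ and (13) give
$$f_\lambda(x)^2\le C\big(B^2+\ell^{-d}t^{-1}\lambda^{2r}+\ell^{2\nu}\lambda^{2r-1}\big)\le Cn\lambda^{2r}/\Lambda,$$
where we used $n\lambda^{2r}\ge n^\gamma$. So $|\tilde f-f_\rho|_n^2$ has mean $O(n\lambda^{2r})$ and variance $O((n\lambda^{2r})^2/\Lambda)$.

Let $\zeta_i=y_i-f_\rho(x_i)$ and $W(\mu)=\zeta^\top\mathbf H\zeta$. Given the inputs, $W(\mu)$ has mean and variance $O(\operatorname{Tr}\mathbf H)$. The trace of $\mathbf H$ is concave in the empirical covariance operator, so $\mathbb E\operatorname{Tr}\mathbf H\le\mathcal N(\lambda)$. By the rank-one update formula, removing $x_i$ lowers this trace by at most $\mathbf H_{ii}\le1$. The Efron–Stein inequality thus gives $\operatorname{Var}\operatorname{Tr}\mathbf H\le\mathcal N(\lambda)$. By Proposition 3.4 and Chebyshev's inequality, with high probability,
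$$\operatorname{Tr}\mathbf H+W(\mu)\le C\lambda^{-\gamma}\le Cn\lambda^{2r},\qquad |\tilde f-f_\rho|_n^2\le Cn\lambda^{2r}.\tag{15}$$

*Step 3: a deterministic bound.* Put $\mu'=n\lambda'$, and let $u_0$ be KRR with parameter $\lambda'$. For $v\in\mathcal H$,
$$\langle u_0-\tilde f,v\rangle_{\mu'}=\sum_i\zeta_iv(x_i)+\sum_i(f_\rho-\tilde f)(x_i)v(x_i)-\mu'\langle\tilde f,v\rangle_K .$$
The first sum is at most $W(\mu')^{1/2}\|v\|_{\mu'}$, and $W(\mu')\le W(\mu)$.

The estimator $\widehat f_{Z,\lambda'}$ is the $\|\cdot\|_{\mu'}$-orthogonal projection of $u_0$ onto $\mathcal H_Z$. By (2), the distance from $\tilde f$ to $\mathcal H_Z$ in this norm is at most $\sqrt{2\mu'}\|\tilde f\|_K$. With (14) and (15), we obtain
$$\|\widehat f_{Z,\lambda'}-\tilde f\|_{\mu'}\le W(\mu)^{1/2}+|\tilde f-f_\rho|_n+3\sqrt{\mu'}\|\tilde f\|_K\le C(\mu'\lambda^{2r-1})^{1/2}.$$
This proves (b). For (a), take $\lambda'=\lambda$ and apply Lemma A.2(b), (13) and (14). □

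### A.4. Proof of Main Results

**Proof of Proposition 3.4.** This proof uses only (5), (6) and Lemma A.1. Put $a=\gamma-\theta$. If $p(x)\ge\lambda^{1-a}$, apply Lemma A.1 with $\ell=(\lambda/p(x))^{1/(2s)}\le\lambda^{a/(2s)}$. By (6), $\mathcal N_x(\lambda)\le C\lambda^{-\gamma}p(x)^{\gamma-1}$. Elsewhere, use $\mathcal N_x(\lambda)\le C/\lambda$ and (5). Thus
$$\mathcal N(\lambda)\le C\lambda^{-\gamma}\int p^\gamma+C\lambda^{(1-a)(1-\theta)-1}\le C\lambda^{-\gamma}.$$

Next choose $x$ with $p(x)=\lambda$, and test $\mathcal N_x(\lambda)$ with $\chi((\cdot-x)/\lambda^\delta)$. For every $\delta\in(0,1)$, this gives $\mathcal N_x(\lambda)\ge c\lambda^{-1+2\nu\delta}$ for small $\lambda$.

Finally, the natural map is bounded from $L^2(\mathbb R^d)$ to $L^2_{\rho_X}$, and from $H^s$ to $\operatorname{ran}L^{1/2}$. The operator $L$ is injective, because $\mathcal H$ is dense in $L^2_{\rho_X}$. Interpolation with parameter $2r$ gives the last claim. □

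**Proof of Theorem 3.6.** Add Lemmas A.6 and A.7(a). The number of centers follows from Section 2.3 and the bound on $\operatorname{Tr}\mathbf H$. □

**Proof of Proposition 3.8.** *Step 1: close pairs.* Consider a level with $\Lambda^4\le N=nt\le n/\Lambda$. Let $J_t$ be an interval of length $1/\Lambda$ centered at a point where $p=t$. By (6), $t/2<p<2t$ within distance $1/\Lambda$ of $J_t$. Divide $J_t$ into $\lceil N^2/\Lambda^3\rceil$ equal cells. Their length lies between $\Lambda^2/(2N^2)$ and $\Lambda^2/N^2$.

While fewer than half of the cells are occupied, each new input falls into an empty cell with probability at least $t/(4\Lambda)$. So the first $\lfloor n/2\rfloor$ inputs occupy at least $N/(20\Lambda)$ cells, except with probability $e^{-cN/\Lambda}$. Condition on these observations. Each later observation has probability at least $c_0\Lambda/(80n)$ of falling into an occupied cell with a label at least $c_0$ away from that of the cell's first occupant.

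Thus, with high probability, at every such level there are $x_i,x_j\in J_t$ with
$$|x_i-x_j|\le\Lambda^2/N^2,\qquad |y_i-y_j|\ge c_0.\tag{16}$$

*Step 2: the estimator fits the pair.* Fix $\mu\le n^{-\eta}$ and an admissible $Z$, and use the notation of Section A.2. Put $\bar m=\min\{n,m\}$. For a constant $c_4\ge1$, choose the level with
$$\bar m\Lambda^{-c_4}/2<N\le\bar m\Lambda^{-c_4}.$$
The number $\bar m$ is at least a fixed positive power of $n$. For small $\varepsilon$, therefore, $N$ exceeds each of the finitely many powers of $\Lambda$ that occur below. In particular, $t\ge t_*$ and $\bar m\le N^2$. Lemma A.4 and (12) give
$$E_t\lessapprox N^{2\nu+2},\qquad |\omega_te|_n^2\le\mu E_t\lessapprox(N/m)^{2\nu+2}\le\Lambda^{-2c_4},$$
with hidden exponents that do not depend on $c_4$. Fix $c_4$ large enough that $|\omega_te|_n\to0$. By (16) and the mean value theorem, some $x\in J_t$ has $|u'(x)|\ge c_0N^2/(2\Lambda^2)$.

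*Step 3: the slope causes an overshoot.* Apply the second inequality of Lemma A.1 to $\omega_tu$ on $Q=[x,x+\ell]$, where $\ell=\Lambda^{-c_5}/N$. The weight equals one near $Q$. We have
$$\ell^{2\nu-2}E_t\lessapprox\Lambda^{-c_5(2\nu-2)}N^4.$$
Since $\nu>1$, this term is negligible compared with $u'(x)^2$ for a large $c_5=c_5(\nu)$. Hence $\int_Qu^2\gtrapprox\ell^3N^4\gtrapprox N$, and so $\int_Qu^2p\gtrapprox N^2/n$. In contrast, $\int_Qf_\rho^2p\le2B^2/n$. It follows that $\|u-f_\rho\|_\rho^2\gtrapprox\bar m^2/n$, which is the claim for small $\varepsilon$. □

**Proof of Theorem 3.7.** *Upper bounds.* Here $1/(\nu+1)=2\gamma/(1+\gamma)$. For $\lambda$ in the range of Section A.3, Lemmas A.6 and A.7 bound the risk by
$$C\lambda^{2r}+\Lambda^cV(\lambda),\qquad V(\lambda)=n^{-1}(n\lambda)^{-2\gamma/(1+\gamma)}.$$
At $\lambda=n^{-1/(2r+\gamma)}$ we have
$$V(\lambda)/\lambda^{2r}=\lambda^{\gamma(4r+3\gamma-1)/(1+\gamma)}.$$
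This proves part 1.

The ratio $V(\lambda)/\lambda^{2r}$ decreases in $\lambda$ and equals one at $\lambda_\star$. So $\lambda_\star\ge n^{-1/(2r+\gamma)}$ when $4r+3\gamma\le1$. Also $\kappa>2r$, so $n\lambda_\star$ is a negative power of $n$. Thus $\lambda_\star$ lies in the required range, and part 2 follows.

*Lower bound.* The condition $4r+3\gamma\le1$ forces $\nu>1$. Choose a nonzero $\varphi\in C_c^\infty$ supported in an interval where $p$ is bounded below. With $\beta=2rs$, let
$$f_\rho(x)=c\,\varphi(x)\sum_{j\ge1}j^{-1}2^{-j\beta}\cos(2^jx).$$
This function is bounded and lies in $H^\beta$. For small $c>0$, it satisfies Assumption 3.1 and $|f_\rho|\le\min\{B,1/2\}$.

For all $\lambda\le\lambda_\star$, Proposition 3.8, applied with a smaller $\eta$ if necessary, bounds the risk below by $n^{-\eta}V(\lambda_\star)=n^{-\kappa-\eta}$.

For all $\lambda\ge\lambda_\star$, Lemma A.7(b) gives $\|u\|_K\le C\lambda_\star^{r-1/2}$, where $u=\widehat f_{Z,\lambda}$. Put $\varphi_j=\varphi\cos(2^j\cdot)$. The Fourier transforms of $\varphi$ and $\varphi^2$ decay rapidly. Hence, for large $j$,
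$$\int f_\rho\varphi_j\ge c'j^{-1}2^{-j\beta},\qquad \|\varphi_j\|_{H^{-s}}\le C2^{-js}.$$
Choose $j$ with $2^{-2js}\asymp\lambda_\star/\Lambda$. Then
$$C\|u-f_\rho\|_\rho\ge\int(f_\rho-u)\varphi_j\ge\lambda_\star^r\Big(\frac{c''\Lambda^{-r}}{\log n}-C\Lambda^{-1/2}\Big).$$
Since $r<1/2$, the risk is $\gtrapprox\lambda_\star^{2r}=n^{-\kappa}$. This proves part 3. □

**Proof of Theorem 3.10.** Since $1<1+\gamma<1/(1-\gamma)$, both $\vartheta/\lambda^{2r}$ and $t_0/\vartheta$ are bounded by negative powers of $n$ for small $\varepsilon$. The cubes of the pruning rule are then small enough for (6) to apply. A cube that meets $\{p\ge4\vartheta\}$ has expected count at least $2\log^2n$. A cube that meets $\{p\le\vartheta/8\}$ has expected count at most $\frac14\log^2n$. Chernoff bounds and a union bound over the inputs give, with high probability,
$$Z_0\cap\{p\ge4\vartheta\}\subseteq Z\subseteq\{p>\vartheta/8\}.$$

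Choose the level $t\in(\vartheta/128,\vartheta/64]$. Put $N=nt$, $\tau_k=2^{9k}t$ and $\omega_k=\omega_{\tau_k}$ for $k=0,1,2,3$. Then
$$\omega_0=n^{-b}\text{ on }Z,\qquad \omega_1=1\text{ on }Z_0\setminus Z .$$
Let $u=\widehat f_{Z_0,\lambda}$ and $\hat u=\widehat f_{Z,\lambda}$. Comparison with zero in (1) shows that both have squared $K$-norm at most $\Lambda^2/\lambda\le\Lambda^2n^{1/\gamma}$. Since $t\ge t_0$, (11) and Lemmas A.4 and A.5 give
$$\int_{p\ge t}u^2\lessapprox1,\qquad \mu[u]_{\tau_k}^2+\|\omega_ku\|_\mu^2\lessapprox N.\tag{17}$$

*Step 1: $u$ is close to $\mathcal H_Z$.* Let $\Pi$ be the $K$-orthogonal projection onto the functions that vanish on $Z$. The function $(1-\omega_1^2)\Pi u$ vanishes on $Z_0$, so it is orthogonal to $u$. By Lemma A.3,
$$\|\Pi u\|_K^2=\langle u,\omega_1^2\Pi u\rangle_K\lessapprox[u]_{\tau_1}\|\Pi u\|_K .$$
Put $f=(1-\omega_3)u$ and $q=\Pi f$. The last display and (17) yield $\mu\|q\|_K^2\lessapprox N$.

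Next we bound $|q|_n$. The function $(1-\omega_1)q$ vanishes on $Z_0$, so (2) gives $\|(1-\omega_1)q\|_\mu^2\lessapprox N$. On $\{p\ge\tau_2\}$ we have $1-\omega_1\ge1/2$. With Lemma A.2(b) and (13), this gives
$$\sum_{i:\,p(x_i)\ge\tau_2}q(x_i)^2\lessapprox N,\qquad \int_{p\ge\tau_2}q^2\lessapprox1 .\tag{18}$$
The function $\omega_2^2q$ vanishes on $Z$, so $\langle q,\omega_2^2q\rangle_K=\langle f,\omega_2^2q\rangle_K$. Lemma A.3 turns this into
$$\|\omega_2q\|_K^2\le\Lambda^{-1}[q]_{\tau_2}^2+2[f]_{\tau_2}[q]_{\tau_2}.$$
On the support of $f$ we have $\omega_2=n^{-b}$. Together with (17), this gives $[f]_{\tau_2}\lessapprox1$. Using (18), we conclude that $\|\omega_2q\|_K\lessapprox1$. Hence $|q|\lessapprox1$ on $\{p<\tau_2\}$, a set that contains $\lessapprox N$ inputs. Therefore $\|q\|_\mu^2\lessapprox N$.

Now $f-q\in\mathcal H_Z$, and $\hat u$ is the $\|\cdot\|_\mu$-orthogonal projection of $u$ onto $\mathcal H_Z\subseteq\mathcal H_{Z_0}$. Thus
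$$\|\hat u-u\|_\mu^2\le\|\omega_3u+q\|_\mu^2\lessapprox N .$$

*Step 2: the bulk.* Lemma A.2(b) and (13) give $\int_{p\ge t}(\hat u-u)^2p\lessapprox t$. By (17), it follows that $\int_{p\ge t}\hat u^2\lessapprox1$.

*Step 3: the tail.* The function $(\omega_0^2-n^{-2b})\hat u$ vanishes on $Z$. Hence
$$\langle\hat u,\omega_0^2\hat u\rangle_K=n^{-2b}\|\hat u\|_K^2\le1.$$
Lemma A.3 and Step 2 give $\|\omega_0\hat u\|_K\lessapprox1$, and so $\int_{p<t}\hat u^2p\le t\|\omega_0\hat u\|_{L^2}^2\lessapprox t$.

Combining Steps 2 and 3 with (5) and Lemma A.7(a), we obtain
$$\|\hat u-f_\rho\|_\rho^2\le2\int_{p\ge t_0}(u-f_\rho)^2p+\Lambda^ct\le C\lambda^{2r}$$
for small $\varepsilon$. □
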